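# When Optimal Quantizers Ignore Isotropic Noise: A Stability Law for Hyperbolic Feature Spaces in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study globally optimal $N$-point quantizers, for squared geodesic distance, of data scattered isotropically into $m$ extra dimensions around an $n$-dimensional totally geodesic submanifold of a hyperbolic feature space. Suppose that the noiseless data have density at most $D$ and that the scatter is independent of them, with amplitude at most $s$. We prove that every optimal codebook lies exactly on the submanifold if $m^{-1/2}\tanh(s)(ND)^{1/n}\le c$, where $c$ is an absolute constant. Coarse quantizers therefore ignore such noise at every amplitude. For uniform data on closed hyperbolic manifolds of sufficiently large injectivity radius, the condition is also necessary up to an absolute constant. A scaling limit gives the corresponding sufficient condition for Euclidean data with Gaussian noise.

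# Part I. Preamble

## Motivation

A self-organizing map should spend its neurons on the structure of the data and none on the noise around it. Ritter and Schulten [RS88] found that a regular map disregards an extra input dimension until the scatter reaches a *stability limit*, beyond which the map folds. Schewtschenko [Sch09] defined the General Riemannian SOM (GRiSOM), computed such limits for regular Euclidean maps, and simulated one map in a hyperbolic feature space. He left open both the analytic treatment of hyperbolic feature spaces and the case of vector quantization (VQ) in them.

These calculations linearize about one prescribed configuration. So does the dimension selection theorem of Fort and Pagès ([FP95]; [CFP98, Thm. 9]), which gives local stability below an unspecified noise level. A linearization cannot tell whether a quite different, folded configuration represents the data better. Moreover, the best unfolded configuration is unknown for almost every input distribution.

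Other approaches leave different gaps. Shannon's reverse water-filling [CT06] assigns no rate to weak Gaussian components, but it concerns the limit of long blocks and does not locate individual codewords. Optimal codebooks of elliptical distributions span principal subspaces [TLF95], whose dimension is a separate problem [LP14]. High-resolution theory on manifolds [Iac16] treats $N\to\infty$, where any fixed noise is eventually resolved.

We therefore ask the question for the global optimum: **how much noise does the best quantizer with $N$ neurons ignore completely?** Our answer needs no knowledge of the optimal tessellation.

## Overview / Reader's Guide

Chapter 1 defines the model and states the results. Chapter 2 collects consequences of optimality. Chapter 3 shows that only samples almost directly above or below a neuron can hold it away from the data manifold. Chapter 4 shows that there are too few such samples. Chapter 5 proves the converse, and Chapter 6 passes to Euclidean space. The asterisked section is needed only when there are many extra dimensions.

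# Part II. The Model

## 1. Optimal Quantizers and Their Stability

This chapter specifies the feature space and the samples, and then states the stability law.

### 1.1 Feature space and sample distributions

Let $\Sigma=\mathbb H^n/\Gamma$ be a complete hyperbolic manifold of curvature $-1$. The group $\Gamma$ may be trivial. Otherwise it plays the role of periodic boundary conditions.

In the hyperboloid model, a point of $\mathbb H^{n+m}$ has the form $(\cosh z\cdot x,\ \sinh z\cdot\theta)$. We call $x\in\mathbb H^n$ its *foot*, $z\ge0$ its *height* and $\theta\in S^{m-1}$ its *direction*. Letting $\Gamma$ act on the foot gives the feature space $F=\mathbb H^{n+m}/\Gamma$. For $v=(x,z,\theta)$, $w=(y,u,e)$ and $\rho=d(x,y)$,
$$\cosh d(v,w)=\cosh z\cosh u\cosh\rho-\sinh z\sinh u\,\langle\theta,e\rangle. \tag{1}$$

The sample $v$ has a law $P$ with finite second moment. We use two assumptions.

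**(A)** The direction $\theta$ is uniform and independent of $(x,z)$, and $z\le s$ for some $s\in(0,\infty]$.

**(B)** With $Z=\mathbb E(1+z)$, every measurable $S\subset\Sigma$ satisfies $\mathbb E[(1+z)\mathbf 1_{x\in S}]\le ZD\operatorname{vol}(S)$.

For $m=1$, the condition on $\theta$ is mirror symmetry. If $z$ is independent of $x$, then (B) says that $x$ has a density bounded by $D$. We put
$$\tau=\tanh s,\qquad \sigma=\tau/\sqrt m .$$

### 1.2 Definition of stability

With the VQ neighborhood, the GRiSOM moves only the winner, along a geodesic towards the sample. This is stochastic gradient descent for
$$\mathcal E(w_1,\dots,w_N)=\tfrac12\,\mathbb E\min_j d(v,w_j)^2 .$$
A codebook is *optimal* if it minimizes $\mathcal E$. Minimizers exist by the usual compactness argument. A codebook is *flat* if all its neurons lie on $\Sigma$. We regard the noise as ignored if every optimal codebook is flat.

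### 1.3 The stability law

**Theorem 1.1.** *There is an absolute constant $c>0$ such that, for all $n,m,N\ge1$ and every $P$ satisfying (A) and (B),*
$$\boxed{\ \frac{\tanh s}{\sqrt m}\,(ND)^{1/n}\le c\quad\Longrightarrow\quad\text{every optimal codebook is flat.}\ }$$

In particular, if $ND\le(c\sqrt m)^n$, no bound on the amplitude is needed. This has no Euclidean analogue: there, separating two neurons along the noise gains an amount of order $s^2$, which eventually exceeds the variance of the noiseless data.

**Theorem 1.2.** *There is an absolute constant $C$ with the following property. Let $\Sigma$ be closed, of dimension $n\ge2$ and volume $V$. Assume (A), with $x$ uniform and independent of $z$. Put $\bar\sigma^2=\mathbb E[\tanh^2z]/m$, and suppose that the injectivity radius satisfies $\sinh(\operatorname{inj}\Sigma)\ge\sqrt n\,\bar\sigma$. If $\bar\sigma(N/V)^{1/n}\ge C$, then no optimal codebook is flat.*

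**Corollary 1.3.** *Let $\Sigma$ be closed, with $n\ge2$ and $\sinh(\operatorname{inj}\Sigma)\ge\sqrt n\,\sigma$. Let $P$ be uniform in the tube $\{z\le s\}$, where $s<\infty$. All optimal codebooks are flat if $\tanh s\le c\sqrt m\,(V/N)^{1/n}$. None is flat if $\tanh s\ge C\sqrt{3m}\,(V/N)^{1/n}$.*

*Proof.* Here $D=1/V$. The height is independent of $x$ and has an increasing density, proportional to $\cosh^nz\sinh^{m-1}z$. Since $\tanh z\ge\tau z/s$, we get $\sigma^2/3\le\bar\sigma^2\le\sigma^2$. ∎

**Corollary 1.4 (Euclidean space).** *Let $x\in\mathbb R^n$ have finite second moment and density at most $D$. Let $\xi\in\mathbb R^m$ satisfy $\mathbb E[f(\xi)\mid x]\le\mathbb Ef(g)$ for all convex $f$, where $g\sim\mathcal N(0,\sigma_0^2I_m)$. If $\sigma_0(ND)^{1/n}\le c/3$, then every optimal $N$-point codebook of $(x,\xi)$ lies in $\mathbb R^n\times\{0\}$.*

This covers independent centered Gaussian noise with covariance at most $\sigma_0^2I_m$, however large $m$ is. It also covers the uniform slab $[-s,s]$ of [RS88], with $\sigma_0=s\sqrt{\pi/2}$.

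# Part III. Preparatory Work

## 2. Consequences of Optimality

We first express the pull of a sample on a neuron in coordinates. We then compare an optimal codebook with its competitors. Only (A) is used here.

### 2.1 Various formulas

Fix an optimal codebook $w_j=(y_j,u_j,e_j)$ with Voronoi cells $C_j$, breaking ties by the lowest index. If $u_j=0$, choose $e_j$ arbitrarily. Our laws have infinite support, so the neurons are distinct and all cells have positive mass. Let $\delta_j$ be the distance from $w_j$ to the nearest other neuron.

When examining one neuron we drop its index. We lift it to $\mathbb H^{n+m}$ and lift each foot to the Dirichlet domain about $y$. This defines $\log_wv$. Distances between lifts bound distances in $F$ from above.

With $d=d(v,w)$, put
$$a=\tanh u,\quad \beta=\frac{\tanh z}{\cosh\rho},\quad b=\beta\langle\theta,e\rangle,\quad \omega=d\coth d,\quad\psi=\frac{\omega}{1-ab}.$$
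Then $\cosh d=\cosh z\cosh u\cosh\rho\,(1-ab)$, and
$$\max(1,d)\le\omega\le1+d,\qquad \psi\ge\omega/2,\qquad(1-a^2)\psi\le2\omega .$$
We attach to the cell the quantities
$$dQ=\omega\mathbf 1_C\,dP,\qquad W=Q(C),\qquad\lambda=\frac1W\int(1-b^2)\,dQ\in(0,1].$$

Since $\log_wv=-\omega\nabla_w\log\cosh d$, its component in the direction of increasing $u$ is $\psi(b-a)$. Its component in the $n$ directions parallel to $\Sigma$ has length $\psi\tanh\rho/\cosh u$.

The function $d^2/2$ is concave in $\cosh d$. Hence, for any $w'$,
$$\tfrac12d(v,w')^2-\tfrac12d^2\le\omega\Big(\frac{\cosh d(v,w')}{\cosh d}-1\Big). \tag{2}$$
For $w'=\exp_w(t\xi)$ with $|\xi|=1$, the law of cosines turns this into
$$\tfrac12d(v,w')^2-\tfrac12d^2\le\omega(\cosh t-1)-\sinh t\,\langle\log_wv,\xi\rangle. \tag{3}$$

Finally, let $\kappa_n$ be the volume of the Euclidean unit ball, so that $(2/\sqrt n)^n\le\kappa_n\le(5/\sqrt n)^n$. The volume $V(r)$ of a ball in $\mathbb H^n$ satisfies
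$$\kappa_n\max\Big(r^n,\frac{\sinh^nr}{\cosh r}\Big)\le V(r)\le\kappa_n\sinh^nr. \tag{4}$$

### 2.2 Regrouping samples and exchanging neurons

Part (ii) below is a form of Hartigan's regrouping argument [Har75]. Levrard [Lev18, Prop. 4] likewise uses optimality to bound the mass near Euclidean Voronoi walls. Comparing insertion with removal, as in (iii), is familiar from [GLP12].

**Lemma 2.1.**

*(i) We have $\int_C\log_wv\,dP=0$. In particular, $\int_C\psi(a-b)\,dP=0$.*

*(ii) If $A\subset C$ can be handed to other neurons at total extra cost $\Delta$, then*
$$\Big(\int_A\frac{\psi\tanh\rho}{\cosh u}\,dP\Big)^2\le18nW\Delta .$$

*(iii) If $N\ge2$, then for all $i,j$, possibly equal,*
$$\Big(\int\tanh d(x,y_j)\,dQ_j\Big)^2\le144\,n\cosh^2u_j\;W_jW_i\delta_i^2 .$$

*Proof.* Integrating (3) over $C$ and letting $t\to0$ gives (i).

For $A'\subset C$ put $X=\int_{A'}\log_wv\,dP$, so that $|X|<W$. By (3), a suitable displacement of $w$ lowers the cost of $A'$ by at least
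$$W-\sqrt{W^2-|X|^2}\ge|X|^2/(2W).$$
By (i), the opposite displacement does the same for $C\setminus A'$.

Let $H$ denote the integral in (ii). A uniform unit vector $\xi\in\mathbb R^n$ has $\mathbb E(\xi_1)_+\ge1/(3\sqrt n)$. Cutting $A$ by a random horizontal half-space therefore gives some $A'\subset A$ with $|X|\ge H/(3\sqrt n)$. Handing over $A'$ costs at most $\Delta$, and moving $w$ afterwards gains at least $H^2/(18nW)$. This proves (ii).

For (iii), apply the same construction to $A=C_j$. An additional neuron serving $A'$ gains at least $H^2/(18nW_j)$, where $H\ge\int\tanh d(x,y_j)\,dQ_j/(2\cosh u_j)$.

Deleting $w_i$ costs at most $W_i(\cosh\delta_i-1)$, by (3) and (i). It also costs at most $W_i(\delta_i+\delta_i^2/2)$, by the triangle inequality. The smaller of these bounds is at most $2W_i\delta_i^2$. Inserting a neuron cannot increase the cost of a deletion, so optimality gives (iii). ∎

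# Part IV. Analysis

## 3. The Balance of Forces at the Highest Neuron

Suppose that the optimal codebook is not flat. In this chapter and the next, $w=(y,u,e)$ is a neuron of greatest height $u>0$, and $w_j$ ranges over the others unless stated otherwise. We show that samples with distant feet cannot keep $w$ at this height.

### 3.1 Distant walls carry little mass

For $\varepsilon>0$ define the boundary layer
$$L_\varepsilon=\{v\in C:\ \min_j\cosh d(v,w_j)\le\cosh d(v,w)+2\varepsilon\sinh z\sinh u\}.$$
By (1) and the maximality of $u$, it contains every $v\in C$ that can be moved out of $C$ by changing $\theta$ by at most $\varepsilon$ in Euclidean norm.

**Lemma 3.1.** *For $\ell>0$,*
$$J_\varepsilon:=\int_{L_\varepsilon\cap\{\sinh\rho>\ell\}}\beta\psi\,dP\le\frac{36\,n\tau^2\cosh^2u}{\ell^2}\,\varepsilon aW .$$

*Proof.* By (2), handing over this set costs at most $2\varepsilon aJ_\varepsilon$. On it, $\tanh\rho\ge\ell\beta/\tau$. Apply Lemma 2.1(ii). ∎

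### 3.2 The lifting force is local

Write $\bar v=(x,z,-\theta)$ and $B=\{v\in C:\bar v\notin C\}$. Set
$$\ell=48\sqrt n\,\sigma\cosh u/\sqrt\lambda,\qquad B_0=B\cap\{\sinh\rho\le\ell\}.$$

**Proposition 3.2.** *Under (A),*
$$\boxed{\ \int_{B_0}|b|\,dQ\ge\frac{a\lambda W}{16}.\ } \tag{5}$$

*Proof.* Let $\phi(b)=(a-b)/(1-ab)$, so that $\psi(a-b)=\omega\phi(b)$. Consider a pair $v,\bar v\in C$ with $b=b(v)\ge0$. Then
$$\omega(\bar v)\ge\omega(v),\qquad\phi(-b)\ge a,\qquad\phi(b)+\phi(-b)=\frac{2a(1-b^2)}{1-a^2b^2}.$$
The pair therefore contributes at least $a(1-b^2)(\omega(v)+\omega(\bar v))$. For unpaired samples we use $\psi(a-b)=a\omega-(1-a^2)b\psi$. Thus, for any event $S$ that depends only on the foot,
$$\int_{C\cap S}\psi(a-b)\,dP\ge a\int_S(1-b^2)\,dQ-\int_{B\cap S}(1-a^2)|b|\psi\,dP. \tag{6}$$

We claim that for $S=\{\sinh\rho>\ell\}$,
$$\int_{C\cap S}\psi(a-b)\,dP\ge\frac a4\int_S(1-b^2)\,dQ-\frac{288\,n\sigma^2\cosh^2u}{\ell^2}\,aW. \tag{7}$$

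*Case $m\le4$.* We have $B\subset L_2$ and $\tau^2\le4\sigma^2$. So (7) follows from (6) and Lemma 3.1.

*Case $m\ge5$.* We integrate by parts on the sphere, in the manner of Stein's identity [Ste81]. Write $\theta=e\cos\varphi+\theta'\sin\varphi$ with $\theta'\perp e$, and fix $x,z,\theta'$. The angle $\varphi\in(0,\pi)$ has density $f\propto\sin^{m-2}\varphi$, and $b=\beta\cos\varphi$. By (1), the cell meets this meridian in a finite union $I$ of intervals. We discard intervals that are single points.

Since $\omega$ decreases with $b$, we have $\partial_b\psi\le a\psi/(1-ab)$. Also $\beta^2\sin^2\varphi\le1-b^2\le2(1-ab)$. Using $(f\sin\varphi)'=(m-1)f\cos\varphi$, we obtain
$$\int_I\psi b\,f\,d\varphi\le\frac{2a}{m-1}\int_I\psi f\,d\varphi+\frac1{m-1}\sum\beta\psi f .$$
The sum runs over the endpoints in $(0,\pi)$ of the intervals.

Points of $I$ closer than $\varepsilon$ to such an endpoint lie in $L_\varepsilon$. By Fatou's lemma, the integral of the sum over $(x,z,\theta')$, restricted to $S$, is at most $\liminf_{\varepsilon\to0}J_\varepsilon/\varepsilon$. Now (7) follows from Lemma 3.1, because $2/(m-1)\le1/2$, $\psi\ge\omega/2$ and $\tau^2/(m-1)\le2\sigma^2$.

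By the choice of $\ell$, the last term in (7) equals $a\lambda W/8$. Add (6) for $S=\{\sinh\rho\le\ell\}$ and use Lemma 2.1(i). This gives
$$0\ge\frac{a\lambda W}4-\frac{a\lambda W}8-2\int_{B_0}|b|\,dQ .\qquad∎$$

## 4. Stability below the Limit

We now prove Theorem 1.1 by showing that (5) contradicts (B). If $N=1$, then $B$ is empty and we are done. So let $N\ge2$, and put
$$\eta=ND\sigma^n\le c^n,\qquad\Lambda=\sigma^2Z/N .$$

The symbol $O(\cdot)$ hides absolute constants only. The letter $K$ denotes changing positive numbers bounded by $C_0^n$, with $C_0$ absolute and independent of $c$. Thus $K$ absorbs polynomials in $n$. Choosing $c$ small makes each of the finitely many products $K\eta$ below as small as we need.

Since $\omega\le(1+z)(1+u+\rho)$, assumptions (A) and (B) give the following bound for every neuron. If $f\ge0$ and $S_\theta\subset\{\rho\le R\}$ are sets of feet, then
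$$\int f(\theta)\mathbf 1_{x\in S_\theta}\,dQ\le(1+u+R)\,ZD\;\mathbb E[f(\theta)\operatorname{vol}S_\theta]. \tag{8}$$

### 4.1 Light cells

The next two lemmas apply to all neurons. Write $M=\max(\exp u,1/\lambda)$.

**Lemma 4.1.** *If $M\ge16$, then $W\le K\eta\Lambda M^{-1/2}\log M$.*

*Proof.* We first show that $Q\{1-b^2\le2/M\}\ge W/3$. If $M=1/\lambda$, this is Markov's inequality.

If $M=\exp u$, Lemma 2.1(i) reads $\int\tanh(\operatorname{artanh}b-u)\,dQ=0$. The integrand is below $1$, and it is at most $-\tanh1$ unless $b>\tanh(u-1)$. This last event therefore has mass at least $W/3$. On it, $1-b^2\le30/M^2\le2/M$.

Where $1-b^2\le2/M$, we have $\sinh^2\rho\le3/M$ and $\langle\theta,e\rangle^2\ge7/8$. The existence of such samples also forces $\tau^2\ge7/8$. The condition on $\theta$ has probability at most $2\exp(-m/3)$, by the standard bound for spherical caps. Hence (4) and (8) give
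$$W\le KZD\,(nM)^{-n/2}\exp(-m/3)\log M .$$
Finally, $ZD=\eta\Lambda\sigma^{-n-2}\le K\eta\Lambda m^{(n+2)/2}$, and $\sup_m m^{(n+2)/2}\exp(-m/3)\le Kn^{n/2}$. ∎

**Lemma 4.2.** *Every neuron satisfies $\Lambda\le KW_i\delta_i^2$.*

*Proof.* Choose a cell with $\int_{C_j}(1+z)\,dP\ge Z/N$. On it, $1+z\le1+u_j+d\le(2+u_j)\omega$. Thus $W_j\ge Z/((2+\log M_j)N)$. Since $\Lambda\le Z/N$, Lemma 4.1 forces $M_j<16$, and so $W_j\ge Z/(5N)$.

By (8), the feet with $\sinh d(x,y_j)\le\sigma$ have $Q_j$-mass at most $K\eta Z/N\le W_j/2$. Consequently $\int\tanh d(x,y_j)\,dQ_j\ge\sigma W_j/4$. Apply Lemma 2.1(iii). ∎

### 4.2 The highest neuron is low

We return to the highest neuron. Let $\mathcal J$ be the set of $j$ such that $\bar v\in C_j$ for some $v\in B_0$. It is nonempty by (5). For such $j$ and $v$, formula (1) gives
$$\cosh d(x,w_j)\le\cosh u\cosh\rho+2\sinh u,\qquad\sinh\rho\le\ell . \tag{9}$$
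Since $\ell\le48\sqrt nM^{3/2}$, it follows that $\delta\le d(x,w)+d(x,w_j)=O(\log(2nM))$.

If $M\ge16$, Lemmas 4.1 and 4.2 would give $1\le K\eta M^{-1/2}\log^3M$, which is false. Therefore
$$M<16,\qquad u\le3a,\qquad\sigma\le\ell=O(\sqrt n\,\sigma),\qquad\delta=O(\log2n).$$

By (4), the ball $\{\sinh\rho\le\ell\}$ has volume at most $K\sigma^n$. So (8) gives $\int_{B_0}b^2\,dQ\le K\eta\Lambda$. Applying Cauchy–Schwarz to (5), and then Lemma 4.2, we obtain
$$u^2\le K\eta\Lambda/W\le K\eta\,\delta^2 .$$
For any prescribed absolute constant $c_1>0$, we may thus assume
$$u\le\delta/4,\qquad u\le c_1/n. \tag{10}$$

Put $d_j=d(w,w_j)\ge\delta$. The displacement of the walls caused by the noise is measured by
$$T(\theta)=\tau\max_{j\in\mathcal J}\frac{|\langle\theta,\ e_j\sinh u_j-e\sinh u\rangle|}{d_j^2}.$$

**Lemma 4.3.** *We have $\displaystyle\|T\|_4\le K\,\frac{\sigma u}{\delta^2}\max(1,\delta/\sigma)^{1/2}$.*

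The trivial estimate $T\le2\sqrt m\,\sigma\sinh u/\delta^2$ proves this whenever $\sqrt m=O(n)$. That includes the case $\sigma>c_1/n$.

### 4.3 \*Many extra dimensions

*Proof of Lemma 4.3 for $\sigma\le c_1/n$.* Let $r_0=1/(400\sqrt n)$. By (9), every $j\in\mathcal J$ has $d(y,y_j)=O(\ell+\sqrt u)$. We fix $c_1$ so small that this distance, $\sigma$ and $u$ are all at most $r_0$.

We claim that for $\max(u,\sigma)\le r\le r_0$, at most $(r/\sigma)^{n+2}$ neurons have feet within distance $r$ of $y$. We may suppose that there are at least two. Each of them then has $\delta_j\le4r$, and Lemma 2.1(iii) with $i=j$ gives
$$\int\tanh d(x,y_j)\,dQ_j\le100\sqrt n\,rW_j .$$
At least half of $Q_j$ thus has its feet within distance $300\sqrt n\,r<1$ of $y$. There $\omega\le3(1+z)$. The cells are disjoint, so (B) and (4) give $\sum W_j\le KZDr^n$ for these neurons. By Lemma 4.2, each term is at least $\Lambda/(Kr^2)$. Their number is therefore at most $K\eta(r/\sigma)^{n+2}$, which proves the claim.

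For $t\ge\delta$, take $r=\min(\max(t,\sigma),r_0)$. Passing to feet does not increase distances, so at most $\max(1,t/\sigma)^{n+2}$ indices $j\in\mathcal J$ have $d_j\le t$. With $p=2(n+2)$, summation over dyadic ranges yields
$$\sum_{j\in\mathcal J}d_j^{-2p}\le2^{n+3}\delta^{-2p}\max(1,\delta/\sigma)^{p/2}.$$
For every vector $q$ we have $\|\langle\theta,q\rangle\|_p\le\sqrt{p/m}\,|q|$. Hence
$$\|T\|_4\le\|T\|_p\le2\sqrt p\,\sigma\sinh u\,\Big(\sum_{j\in\mathcal J}d_j^{-2p}\Big)^{1/p},$$
which is the required bound. ∎

### 4.4 Near walls carry too little mass

For $j\in\mathcal J$, and for each lift of $w_j$, put $G_j(x)=\cosh d(x,w_j)-\cosh d(x,w)$. If $v\in B_0$, then (1) shows that
$$G_j(x)\ge-Td_j^2\ \text{ for all }j\text{ and all lifts},\qquad G_j(x)\le Td_j^2\ \text{ for at least one}. \tag{11}$$
By (10), $G_j(y)\ge\cosh(3d_j/4)-\cosh(d_j/4)\ge d_j^2/4$.

Use the Klein coordinate $k\in\mathbb R^n$ centered at $y$, in which $x=\cosh\rho\cdot(1,k)$. Each $G_j$ is linear on the hyperboloid, so
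$$G_j(x)=G_j(y)\cosh\rho\,(1-\langle\nu_j,k\rangle)$$
for some vector $\nu_j$. Let $h(k)=\sup\langle\nu_j,k\rangle$, taken over $j\in\mathcal J$ and all lifts. Then (11) implies $|1-h(k)|\le4T$.

The function $h$ is positively homogeneous. Integration along rays shows that $\{|1-h|\le4T\}$ occupies at most a fraction $8nT$ of any Euclidean ball about $0$. The hyperbolic volume element is $\cosh^{n+1}\rho\,dk$, and $|k|=\tanh\rho$. For a given $\theta$, the feet of $B_0$ thus lie in a set of volume at most
$$8nT\,\kappa_n\ell^n\sqrt{1+\ell^2}\le K\sigma^nT .$$

*Case $\delta<8\ell$.* Here $\delta/\sigma\le K$. By (8), Cauchy–Schwarz and Lemma 4.3,
$$\int_{B_0}|b|\,dQ\le K\frac{\eta Z}N\,\sigma\|T\|_2\le K\eta\Lambda\frac u{\delta^2}.$$

*Case $\delta\ge8\ell$.* For $\sinh\rho\le\ell$ we have $d(x,w)\le3d_j/8$ and $d(x,w_j)\ge5d_j/8$, so $G_j(x)\ge d_j^2/8$. By (11), $T\ge1/8$ on $B_0$, and we may replace $T$ by $8T^2$ in the volume bound. This gives
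$$\int_{B_0}|b|\,dQ\le K\frac{\eta Z}N\,\sigma\|T\|_4^2\le K\eta\Lambda\frac{u^2}{\delta^3}\le K\eta\Lambda\frac u{\delta^2}.$$

In both cases, Lemma 4.2 bounds the integral by $K\eta\,uW$. By (5) it is at least $uW/768$. Since $u>0$, this is impossible for small $c$. Theorem 1.1 is proved. ∎

## 5. Instability beyond the Limit

This chapter proves Theorem 1.2. We suppose that a flat codebook is optimal, show that its walls are close to the neurons on average, and then raise a neuron. Define $r$ by $\sinh r=\sqrt n\,\bar\sigma/50$.

### 5.1 A covering

We use Rogers's argument [Rog57]. Let $\sinh r'=\frac12\sinh r$ and $\gamma=r-r'$. Then $(\log2)\tanh r'\le\gamma\le r'$. By (4),
$$L:=\log\frac{V(r')}{V(\gamma/2)}\le n\log(3\cosh r')\le K .$$

Choose $\lceil LV/V(r')\rceil$ independent uniform points of $\Sigma$. For some outcome, their $r'$-balls leave a volume of at most $V\exp(-L)$ uncovered. Add a maximal $\gamma$-separated set among the points at distance more than $r$ from them. The $\gamma/2$-balls about the added points are disjoint and lie in the uncovered region, so there are at most $V/V(r')$ of them.

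Thus $\Sigma$ is covered by at most $(L+2)V/V(r')\le KV/\bar\sigma^n$ balls of radius $r$. If the constant in Theorem 1.2 is large enough, this number is at most $N$.

### 5.2 The walls are close

Let $\rho$ be the distance from $x$ to its winner. For $\cosh d=\cosh z\cosh\rho$, put $f(\rho)=\mathbb E_z[d^2/2]$ and $\bar\omega(\rho)=\mathbb E_z\omega$. The function $\bar\omega$ is increasing and 1-Lipschitz, and $\bar\omega(\rho)\ge\max(1,\rho)$.

Since $f'=\bar\omega\tanh\rho$, the function $f$ is increasing and convex both in $\rho$ and in $\log\sinh\rho$. Optimality and the covering give $\mathbb Ef(\rho)\le f(r)$. By Jensen's inequality, $\mathbb E\rho\le r$ and $\mathbb E\log\sinh\rho\le\log\sinh r$. In particular,
$$\mathbb E\,\bar\omega(\rho)\le\bar\omega(0)+r\le2\bar\omega(r). \tag{12}$$

The feet of a lifted cell form a convex polytope. Let $R(x)$ be the length of the ray from the winner through $x$ to its boundary, and put $t=\sinh R/\sinh r$. Along a ray, $q=\sinh\rho$ has density proportional to $q^{n-2}\tanh\rho$. The mean of $\log(\sinh R/\sinh\rho)$ on the ray is therefore at most $1/(n-1)$. We conclude that
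$$\mathbb E\log t\le1. \tag{13}$$

### 5.3 Raising a neuron

If $\log t<2$, then $R<\operatorname{inj}\Sigma$, so the ray ends on a wall shared with a different neuron. That neuron is within distance $2R-\rho$ of $x$. By (2), handing the sample to it costs at most $2\omega\sinh R\sinh(R-\rho)/\cosh\rho$.

Raise one neuron to height $\varepsilon$ in a direction $e$, and hand over each sample for which this is cheaper. By (3) and optimality,
$$W(\cosh\varepsilon-1)\ge\int_{\{\log t<2\}}\frac{\big(-\tanh z\,\langle\theta,e\rangle\sinh\varepsilon-2\sinh R\sinh(R-\rho)\big)_+}{\cosh\rho}\,dQ .$$

Divide by $\varepsilon^2/2$, integrate along each ray, and apply Fatou's lemma. We have $\mathbb E\langle\theta,e\rangle_-^2=1/(2m)$. Also, $\omega$ and $\tanh^2z$ both increase with $z$, so they are positively correlated. Writing $d\xi$ for the surface measure on ray directions, we obtain
$$W\ge\frac{\bar\sigma^2}{4V}\int_{\{\log t<2\}}\bar\omega(R)\,\frac{\sinh^{n-2}R}{\cosh R}\,d\xi .$$
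Now use $\sinh^nR/\cosh R\ge(n-1)\int_0^R\sinh^{n-1}\rho\,d\rho$ and sum over the cells:
$$\mathbb E\,\bar\omega(\rho)\ge\frac{(n-1)\bar\sigma^2}{4\sinh^2r}\ \mathbb E\big[\bar\omega(R)\,t^{-2}\,\mathbf 1_{\log t<2}\big]. \tag{14}$$

For $t<1$ we have $r-R\le\log(1/t)$, and hence $\bar\omega(R)\ge t\,\bar\omega(r)$. For $t\ge1$ we have $\bar\omega(R)\ge\bar\omega(r)$. In both cases, when $\log t<2$,
$$\bar\omega(R)\,t^{-2}\ge\tfrac12\exp(-4)\,\bar\omega(r)\,(2-\log t).$$
Combining this with (12), (13) and (14) gives
$$2\ge\frac{2500\,(n-1)}{8n\exp(4)}>2.8 .$$
This contradiction proves Theorem 1.2. ∎

## 6. The Euclidean Limit

We deduce Corollary 1.4 by shrinking the data until the curvature is invisible.

Let $\mathcal V_N$ be the optimal mean squared error of $x$ with $N$ points. For a noise vector $\zeta$, consider the assertion that every codebook $(y_j,q_j)$ satisfies
$$\mathbb E\min_j\big(|x-y_j|^2+|q_j|^2-2\langle\zeta,q_j\rangle\big)\ge\mathcal V_N. \tag{15}$$

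**Spherical noise.** First let $x$ be bounded, with density at most $\frac32D$. Let $\zeta$ be independent of $x$ and uniform on the sphere of radius $2\sigma_0\sqrt{m'}$ in $\mathbb R^{m'}$. Send $(x,\zeta)$ to the point of $\mathbb H^{n+m'}$ with foot $\exp_o(tx)$, height $t|\zeta|$ and direction $\zeta/|\zeta|$, where $o\in\mathbb H^n$ is fixed.

The feet have density at most $\frac32Dt^{-n}$, and $\sigma\le2t\sigma_0$. So Theorem 1.1 applies, and the image of any codebook costs at least as much as the best flat one. The latter can be chosen in any ball containing the feet. As $t\to0$, distances divided by $t$ converge to Euclidean distances, uniformly on bounded sets. This proves (15) in this case.

**Gaussian noise.** Restrict the $q_j$ to $\mathbb R^m$ and let $m'\to\infty$. The first $m$ coordinates of $\zeta$ converge in law to $2g$, with bounded second moments. Hence (15) holds for $\zeta=2g$ independent of $x$.

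For unbounded $x$, condition on a large ball and let its radius grow. Both sides of (15) are continuous in the quadratic Wasserstein distance, so the inequality persists.

**General noise.** The integrand in (15) is concave in $\zeta$. The hypothesis on $\xi$ therefore gives (15) for $\zeta=2\xi$.

Now take an optimal codebook of $(x,\xi)$, with cells $C_j$. For $\zeta=\xi$, the left side of (15) is at most $\mathcal V_N$, and $q_j=\mathbb E[\xi\mid C_j]$. Replacing $\xi$ by $2\xi$ while keeping the assignment lowers this value by $2\sum_jP(C_j)|q_j|^2$. By (15), all $q_j$ vanish. ∎

# Part V. Epilogue

## 7. Conclusion and Outlook

For the uniform tubes of Corollary 1.3, optimal quantizers begin to use the extra dimensions when
$$\boxed{\ \tanh s\ \asymp\ \sqrt m\,(V/N)^{1/n},\ }$$
with constants independent of all parameters. The stable side of this law holds for every source satisfying (A) and (B), with $1/D$ in place of $V$. Negative curvature enters by replacing $s$ with $\tanh s$. Since $\tanh s$ is bounded, sufficiently coarse quantizers have no finite stability limit.

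We have not determined the best constants. The results concern global optima with the VQ neighborhood, and they do not exclude folded local minima of the learning rule. Wider neighborhood functions remain open, because a neuron can then no longer be relocated freely as in Lemma 2.1(iii). Variable negative curvature would require a replacement for the linear walls of Section 4.4. In positive curvature the statement itself must change: for uniform data on the equator of $S^2$, a single optimal neuron sits at a pole even without noise.

## Bibliography

[CFP98] M. Cottrell, J.-C. Fort, G. Pagès. Theoretical aspects of the SOM algorithm. *Neurocomputing* 21, 1998. arXiv:0704.1696.

[CT06] T. M. Cover, J. A. Thomas. *Elements of Information Theory*, 2nd ed. Wiley, 2006.

[FP95] J.-C. Fort, G. Pagès. On the a.s. convergence of the Kohonen algorithm with a general neighborhood function. *Ann. Appl. Probab.* 5, 1995.

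[GLP12] S. Graf, H. Luschgy, G. Pagès. The local quantization behavior of absolutely continuous probabilities. *Ann. Probab.* 40, 2012.

[Har75] J. A. Hartigan. *Clustering Algorithms*. Wiley, 1975.

[Iac16] M. Iacobelli. Asymptotic quantization for probability measures on Riemannian manifolds. *ESAIM Control Optim. Calc. Var.* 22, 2016.

[Lev18] C. Levrard. Quantization/clustering: when and why does k-means work? arXiv:1801.03742, 2018.

[LP14] H. Luschgy, G. Pagès. Constructive quadratic functional quantization and critical dimension. *Electron. J. Probab.* 19, 2014.

[Rog57] C. A. Rogers. A note on coverings. *Mathematika* 4, 1957.

[RS88] H. Ritter, K. Schulten. Convergence properties of Kohonen's topology conserving maps: fluctuations, stability, and dimension selection. *Biol. Cybern.* 60, 1988.

[Sch09] J. Schewtschenko. *General Riemannian SOM*. Diplomarbeit, Universität Bielefeld, 2009. arXiv:1505.03917.

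[Ste81] C. Stein. Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* 9, 1981.

[TLF95] T. Tarpey, L. Li, B. Flury. Principal points and self-consistent points of elliptical distributions. *Ann. Statist.* 23, 1995.
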